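\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Eliminating Randomization from Sequential Tests and Confidence Intervals for Binomial and Related Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that sequential sampling can take the place of randomization in exact inference for count data. Consider an exponential family on a lattice with either finite support or independent log-concave coordinates. Every sequential procedure with countably many decisions can be replaced by a multistage plan whose rules are deterministic functions of the current sufficient statistic and whose operating characteristic function is identical at every interior parameter value. The number of stages is unbounded. For a fixed finite number of decisions, the expected sample size does not increase to first order, uniformly on compact parameter sets.

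We use this result to construct a nonrandomized sequential interval of length at most $2\ep$ that covers a binomial proportion $p$ with probability exactly $1-\alpha$ for every $p\in(0,1)$. As $\ep\to0$, its expected sample size is at most $1+2ze^{(1-z^2)/2}+o(1)$ times the classical value $z^2p(1-p)/\ep^2$, where $z$ is the upper $\alpha/2$ normal quantile. For $\alpha\le0.2$, no smaller factor is attainable uniformly on any interval of values of $p$. At the $95\%$ level the factor is about $1.947$. We also obtain nonrandomized tests for the difference of two proportions whose power depends on the difference alone and which attain Wald's bound as the indifference zone shrinks.
\end{abstract}

\section{Introduction}

A basic task of statistics is to construct tests and intervals whose error probabilities take prescribed values. Let $X_1,X_2,\ldots$ be Bernoulli trials with success probability $p$. Ideally, a confidence interval $I$ would satisfy
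\begin{equation}\label{exact}
\Pr\{p\in I\mid p\}=1-\alpha\qquad\text{for all }p\in(0,1),
\end{equation}
where $\alpha\in(0,1)$. The coverage of the usual intervals oscillates with $p$ \cite{BCD}. No nonrandomized procedure with a bounded sample size can satisfy (\ref{exact}), because for small $p$ its coverage is a polynomial whose constant term is $0$ or $1$. In comparing two proportions there is the further difficulty that the error probabilities vary with a nuisance parameter.

One response is to ask only for inequalities. Chen \cite{Chen,ChenEst} treats testing and estimation together, using multistage plans whose stopping and decision rules are functions of the current estimate. A tuning parameter is adjusted until the worst error probability is acceptable, and for two proportions the worst case is bounded by a branch and bound search. Frey \cite{Frey} also gives sequential intervals with guaranteed coverage.

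The familiar routes to equality leave this class of plans. The intervals of Stevens \cite{Stevens} and the sequential estimator of Huber \cite{Huber} use external random numbers. Von Neumann \cite{vN} and Hoeffding and Simons \cite{HS} extract randomness from the order of the observations. The Bernoulli factories of \cite{KO,NP,LKPR,HNP} use one resource or the other. In either case, two experimenters with the same counts may reach different conclusions. Bahadur's theorem \cite{Bahadur} removes the dependence on order, but it produces randomized rules. The theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW} removes randomization, but its exact form needs atomless observations and finitely many parameter values.

We prove that, for binomial, multinomial, Poisson and related data, both resources can be given up at once. If there are countably many decisions, their probabilities can be preserved exactly on the whole interior of the parameter space. We know of no earlier result of this kind. In particular, (\ref{exact}) can be met by an interval that depends only on the final sample size and number of successes.

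We also determine the cost. For a test with a fixed number of hypotheses, there is none to first order. For an exact interval of prescribed small length, the cost is a constant factor, which we find explicitly for confidence levels of at least $80\%$. Unlike the plans of \cite{Chen}, ours have an unbounded number of stages, and their stopping regions need not be intervals.

Section 2 states the general replacement theorem. Section 3 concerns intervals for one proportion, and Section 4 concerns tests for two. Section 5 concludes. The proofs are collected in the appendices.

We write $S_n=X_1+\cdots+X_n$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\kl(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. The parameter is omitted from $\Pr$ and $\E$ when it is clear. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Multistage Plans with Prescribed Operating Characteristics}

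Let $X_1,X_2,\ldots$ be independent copies of a random vector $X\in\Z^d$ with
\[
\Pr\{X=x\mid\vt\}=\nu(x)e^{\vt\cdot x}/M(\vt),\qquad\vt\in\Theta,
\]
where $\Theta$ is the interior of the set on which the normalizing sum $M$ is finite. We assume that the differences of the support points generate $\Z^d$ and that one of the following holds.
\begin{description}
\item[(F)] The support of $X$ is finite.
\item[(L)] The coordinates of $X$ are independent, and each has a log-concave mass function on an interval of integers.
\end{description}
Condition (F) covers multinomial data and several binomial populations. Condition (L) covers Poisson and geometric data.

A {\it procedure} consists of a sample size $N\le\infty$ and a decision $D$ in a set $J$, made when $N<\infty$. Whether it has stopped by time $n$, and with what decision, may depend on $X_1,\ldots,X_n$ and on an independent random variable of known distribution. For countable $J$, its {\it operating characteristic} (OC) function is
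\[
f_j(\vt)=\Pr\{N<\infty,\ D=j\mid\vt\},\qquad j\in J.
\]

A {\it plan} is specified by sample sizes $n_1<n_2<\cdots$ and, for each stage $\ell$, disjoint sets $\mathscr D_{\ell,j}\subseteq\Z^d$, $j\in J$. It stops at the first stage at which $S_{n_\ell}$ lies in some $\mathscr D_{\ell,j}$, and decides $j$. We denote its sample size and decision by $\n$ and $\dd$. A plan is {\it closed} if $\n<\infty$ almost surely for every $\vt\in\Theta$. Apart from the number of stages, this is the form of the plans in \cite{Chen}. For Bernoulli trials, such stopping regions are those of Girshick, Mosteller and Savage \cite{GMS}.

\begin{theorem}\label{T1}
Under the above assumptions, for every procedure with countable $J$ there is a plan with the following properties.

(I) $\Pr\{\n<\infty,\ \dd=j\mid\vt\}=f_j(\vt)$ for all $j\in J$ and all $\vt\in\Theta$.

(II) If $J$ has $m$ elements and $\K\subset\Theta$ is compact, then
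\[
\E[\n]\le\E[N]+C(1+\E[N])^{4/5}\qquad\text{for all }\vt\in\K,
\]
where $C$ depends only on $\nu$, $\K$ and $m$.

(III) For any countable $J$, the bound in (II) holds with exponent $9/10$ at every $\vt\in\K$ for which $\sum_jf_j(\vt)^{1/13}\le H$. Here $C$ depends only on $\nu$, $\K$ and $H$.
\end{theorem}

The proof is in Appendix \ref{P1}. The plan keeps an account of the probability that the procedure has already assigned to each decision and the plan has not. At each stage it pays part of this debt by stopping at some points in the middle of lattice cubes. Later observations spread these points out, and this shows that no decision is overpaid at any parameter value. The sample sizes $n_\ell$ are the same for all procedures.

Keane and O'Brien \cite{KO} proved that $f:(0,1)\to[0,1]$ is the acceptance probability of an almost surely terminating procedure for Bernoulli trials if and only if $f$ is constant, or $f$ is continuous and, for some integer $k$,
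\begin{equation}\label{KOb}
\min\{f(p),1-f(p)\}\ge\min\{p,1-p\}^k\qquad\text{for all }p\in(0,1).
\end{equation}
Statement (I) therefore describes the OC functions of plans completely.

\begin{corollary}
A function $f:(0,1)\to[0,1]$ is the acceptance probability of a closed plan for Bernoulli trials if and only if it is constant, or it is continuous and satisfies (\ref{KOb}) for some $k$.
\end{corollary}

\section{Sequential Intervals with Exact Coverage}

In this section the observations are Bernoulli trials. Put
\[
z=\Phi^{-1}(1-\alpha/2),\qquad n_\ep(p)=\frac{z^2p(1-p)}{\ep^2},\qquad\kappa=1+2z\,e^{(1-z^2)/2}.
\]
The number $n_\ep(p)$ is the classical sample size for an interval of length $2\ep$. It is attained asymptotically by rules whose coverage tends to $1-\alpha$ as $\ep\to0$ \cite{CR}.

\begin{theorem}\label{T2}
Let $\alpha\in(0,1)$. For every $\ep>0$ there is a closed plan whose decisions are half-open intervals of length at most $2\ep$ and which satisfies (\ref{exact}). The plans can be chosen so that, for every compact $\K\subset(0,1)$,
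\[
\limsup_{\ep\to0}\ \sup_{p\in\K}\frac{\E[\n\mid p]}{n_\ep(p)}\le\kappa.
\]
\end{theorem}

The proof is in Appendix \ref{P2}. The next result shows that $\kappa$ cannot be lowered at the usual confidence levels. It applies to every nonrandomized procedure, including those that use the order of the observations, since such a procedure has only countably many outputs.

\begin{theorem}\label{T3}
Let $0<\alpha\le0.2$, and let $\K\subset(0,1)$ be a compact interval of positive length. For each $\ep>0$, consider any procedure that reports one of countably many intervals of length at most $2\ep$ and has coverage probability $1-\alpha$ at every $p\in\K$. Then
\[
\liminf_{\ep\to0}\ \sup_{p\in\K}\frac{\E[N\mid p]}{n_\ep(p)}\ge\kappa.
\]
\end{theorem}

The proof is in Appendix \ref{P3}. At the levels $90\%$, $95\%$ and $99\%$, $\kappa$ is approximately $2.402$, $1.947$ and $1.308$.

The factor comes from an identity. Under the hypotheses of Theorem \ref{T3}, if $\E[N]$ is bounded on $\K$, then
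\begin{equation}\label{ident}
\E\Big[\big\{(S_N-Np)^2-Np(1-p)\big\}\,\one\{p\in I\}\ \Big|\ p\Big]=0\qquad\text{for almost all }p\in\K.
\end{equation}
An ordinary interval covers $p$ when $|S_N-Np|$ is small, which makes the left side negative. The cheapest repair is to take a very large sample on a rare event and then report an interval that misses the sample mean by one standard error.

Neither demand is costly by itself. The factor $1$ is attainable with exact coverage if randomization is allowed. It is also attainable by a plan if the coverage need only be at least $1-\alpha$. Both facts are verified at the end of Appendix \ref{P2}.

\section{Tests for Functions of Two Binomial Proportions}

Suppose that two independent Bernoulli populations, with parameters $p=(p_1,p_2)$, are sampled in pairs. Let $g$ be infinitely differentiable on $[0,1]^2$, and put
\begin{equation}\label{sig}
\sigma^2(p)=\sum_ip_i(1-p_i)\,(\partial_ig(p))^2.
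\end{equation}
The main example is $g(p)=p_1-p_2$. The ratio $p_1/p_2$ is covered when a positive lower bound for $p_2$ is known, since it can be modified below that bound. We test $\mathscr H_0:g(p)\le\theta_0$ against $\mathscr H_1:g(p)\ge\theta_1$, where $\Delta=\theta_1-\theta_0>0$.

\begin{theorem}\label{T4}
Let $\alpha,\beta>0$ and $\alpha+\beta<1$. For all sufficiently small $\Delta$ there is a closed plan, based on the two numbers of successes, with the following properties.

(I) On $(0,1)^2$, $\Pr\{\text{Accept }\mathscr H_0\mid p\}$ is a non-increasing function of $g(p)$ alone. It equals $1-\alpha$ when $g(p)=\theta_0$ and $\beta$ when $g(p)=\theta_1$.

(II) Let $\K\subset(0,1)^2$ be a compact set on which $\sigma>0$. As $\Delta\to0$, uniformly for $p\in\K$,
\[
\E[\n\mid p]=(1+o(1))\,\frac{2\sigma^2(p)}{\Delta^2}\times
\begin{cases}\kl(\alpha,1-\beta)&\text{if }g(p)=\theta_0,\\ \kl(\beta,1-\alpha)&\text{if }g(p)=\theta_1.\end{cases}
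\]
The right side is also a lower bound for every almost surely terminating test whose error probabilities are at most $\alpha$ under $\mathscr H_0$ and at most $\beta$ under $\mathscr H_1$.
\end{theorem}

The proof is in Appendix \ref{P4}. Statement (I) is a nonrandomized binomial counterpart of Stein's test for a normal mean \cite{Stein}, whose power does not depend on the variance. For these plans no search over the nuisance parameter is needed.

\section{Conclusion}

For the families considered here, deterministic rules based on the current counts realize every OC function that can be realized with countably many decisions. With a fixed finite number of decisions they lose nothing to first order. Exact binomial coverage is also possible, and for $\alpha\le0.2$ its asymptotic price is the factor $\kappa$.

These results concern existence and first-order cost. We have not shown that the plans are economical at moderate sample sizes or uniformly near the boundary of the parameter space. We do not claim that the exponents in Theorem \ref{T1} are the best possible.

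\appendix

\section{Preliminary Results}

The first lemma contains all that Theorem \ref{T1} needs from (F) and (L). Its second part is used in the same spirit as P\'olya's theorem on positive forms \cite{Polya}.

\begin{lemma}\label{L1}
Let $q$ be the mass function of $S_s$, where $s=\ell^4$, and let $R=\lceil\ell^{1/d}\rceil$. There is $C_0\ge1$, depending only on $\nu$, with the following property. For every compact $\K\subset\Theta$ there are $C$ and $\ell_0$ such that, for $\vt\in\K$ and $\ell\ge\ell_0$,
\begin{align}
&\sum_y|q(y+e_i)-q(y)|\le C\ell^{-2}\qquad\text{for each coordinate vector }e_i,\label{grad}\\
&q(y)\le C_0R^{-d}\sum_{\|u\|_\infty\le R}q(y+u)\qquad\text{for all }y\in\Z^d.\label{spread}
\end{align}
\end{lemma}

\begin{proof}
For some $r$, the support of $S_r$ contains two points $y$ and $y+e_i$. The law of $S_r$ is then a mixture that gives a weight $c=c(\K)$ to the uniform law on these two points. Given the number $V\sim\mathrm{Bin}(\lfloor s/r\rfloor,c)$ of uses of this component, $S_s$ has an independent summand $e_i\,\mathrm{Bin}(V,\frac12)$. Hence the sum in (\ref{grad}) is at most $C\E[(1+V)^{-1/2}]\le Cs^{-1/2}$.

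Assume (F), with support points $a_1,\ldots,a_k$ and probabilities $\pi_1,\ldots,\pi_k$. Let $m(v)$ be the multinomial probability of the count vector $v$ in $s$ trials. Choose an additive map $\Gamma:\Z^d\to\Z^k$ with $\sum_i(\Gamma u)_i=0$ and $\sum_i(\Gamma u)_ia_i=u$. Choose $b\ge1$ so that $r_i=|(\Gamma u)_i|\le bR$ whenever $\|u\|_\infty\le R$. If all $v_i\ge2(bR)^2$, then
\[
\frac{m(v)^2}{m(v+\Gamma u)\,m(v-\Gamma u)}=\prod_i\frac{(v_i+r_i)!\,(v_i-r_i)!}{v_i!^2}\le\exp\sum_i\frac{r_i^2}{v_i-r_i}\le e^k.
\]
The inequality of arithmetic and geometric means, averaged over $u$, gives
\[
m(v)\le e^{k/2}R^{-d}\sum_{\|u\|_\infty\le R}m(v+\Gamma u).
\]
Otherwise some $v_i<2(bR)^2$, while some $v_j\ge s/k$. Moving one count from $j$ to $i$ multiplies $m(v)$ by $\pi_iv_j/(\pi_j(v_i+1))\ge cs/R^2$, which exceeds $R^d$ for large $\ell$. Sum over all $v$ with $\sum_iv_ia_i=y$. Once $R$ exceeds the diameter of the support, this gives (\ref{spread}) with $C_0=e^{k/2}+k^2$.

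Assume (L). It suffices to prove the one-dimensional form of (\ref{spread}) for each marginal $q_1$, with this $R$. The function $q_1$ is log-concave, and at a mode $y_0$ we have $q_1(y_0)\le C\ell^{-2}$ by (\ref{grad}). Let $r=\lfloor R/2\rfloor$. If $q_1(y_0\pm r)<q_1(y_0)/2$ for both signs, log-concavity would bound the total mass by $4rq_1(y_0)$, which is less than $1$ for large $\ell$. So $q_1\ge q_1(y_0)/2$ at the $r$ points next to $y_0$ on one side. If $|y-y_0|\le r$, these points are within distance $R$ of $y$. If not, $q_1\ge q_1(y)$ at the first $r$ points from $y$ toward $y_0$. In both cases $\sum_{|u|\le R}q_1(y+u)\ge Rq_1(y)/6$, so $C_0=6^d$ works.
\end{proof}

The next three lemmas supply the randomized procedures to which Theorem \ref{T1} will be applied. In them, $X$ has $d$ independent Bernoulli coordinates with parameter $p\in[0,1]^d$, and $\gamma$ is a multi-index. We also allow $J=\mathbb R$. In that case OC functions are densities in $j$, and sums over $j$ are integrals. Lemma \ref{L2} combines the reverse martingale method of \cite{NP,LKPR} with a second-order correction of the kind used in \cite{HNP}.

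\begin{lemma}\label{L2}
Let $\Lambda\ge1$. Let $r_j$ be positive $C^4$ functions on $[0,1]^d$ with $\sum_jr_j=1$ and $|\partial^\gamma r_j|\le\Lambda^{|\gamma|}r_j$ for $|\gamma|\le4$. Then $(r_j)$ is the OC function of a procedure with $\E[N]\le C\Lambda^2$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Put $\hat p_n=S_n/n$ and
\[
b_j(p)=\tfrac12\sum_ip_i(1-p_i)\,\partial_i^2r_j(p),\qquad Q_{n,j}=r_j(\hat p_n)-b_j(\hat p_n)/n.
\]
Then $\sum_jQ_{n,j}=1$. Let $n_0=\lceil A\Lambda^2\rceil$, with $A$ large. For $n\ge n_0$ we have $Q_{n,j}\ge r_j(\hat p_n)/2$.

Given $S_n$, the coordinates of $X_n$ are independent Bernoulli variables with mean $\hat p_n$, and $\hat p_{n-1}-\hat p_n=(\hat p_n-X_n)/(n-1)$. For $n>n_0$, Taylor's formula at $\hat p_n$ gives
\begin{align*}
\E[r_j(\hat p_{n-1})\mid S_n]&=r_j+b_j/(n-1)^2+O(\Lambda^3n^{-3})\,r_j,\\
\E[b_j(\hat p_{n-1})\mid S_n]&=b_j+O(\Lambda^4n^{-2})\,r_j.
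\end{align*}
Hence $\E[Q_{n-1,j}\mid S_n]\le(1+C\Lambda^4n^{-3})Q_{n,j}$, with $C$ independent of $A$. Put $L_{n,j}=(1-n_0^2/n^2)Q_{n,j}$. If $2A^2\ge C$, it follows that $L^*_{n,j}:=\E[L_{n-1,j}\mid S_n]\le L_{n,j}$.

At each time $n>n_0$, if sampling has not ended, stop and decide $j$ with probability $(L_{n,j}-L^*_{n,j})/(1-\sum_iL^*_{n,i})$. By induction, $\Pr\{N\le n,\ D=j\mid S_n\}=L_{n,j}$. Thus $\Pr\{N>n\}=n_0^2/n^2$ for $n\ge n_0$, and $\E[N]\le3n_0$. Finally, $\E[L_{n,j}]\to r_j(p)$.
\end{proof}

\begin{lemma}\label{L3}
Let $(f_j)$ satisfy the hypotheses of Lemma \ref{L2}. Suppose that an almost surely terminating procedure has OC function $(a_j)$ with
\[
|\partial^\gamma(a_j-f_j)|\le\eta\Lambda^{|\gamma|}f_j\qquad(0\le|\gamma|\le4),
\]
where $0<\eta\le\frac12$. Then $(f_j)$ is the OC function of a procedure whose expected sample size is larger by at most $C\eta\Lambda^2$.
\end{lemma}

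\begin{proof}
Put $r_j=f_j+\frac{1-2\eta}{2\eta}(f_j-a_j)$. Then $r_j\ge f_j/2$, and Lemma \ref{L2} applies to $(r_j)$ with $3\Lambda$ in place of $\Lambda$. Since $f_j=(1-2\eta)a_j+2\eta r_j$, we may run that procedure with probability $2\eta$ and the given one otherwise.
\end{proof}

\begin{lemma}\label{L4}
Let $g$ be infinitely differentiable on $[0,1]^d$, with $\sigma^2$ as in (\ref{sig}). Let $(\tau,u)$ be a random pair with finitely many values and $\tau>0$. Put $Y=u+\tau^{-1/2}G$, where $G$ is an independent standard normal variable. Let $\Psi_j$ be positive smooth functions on $\mathbb R$ with $\sum_j\Psi_j=1$ and $|\Psi_j^{(k)}|\le\lambda\Psi_j$ for $1\le k\le5$. Put
\[
f^0_j(p)=\E[\Psi_j(g(p)/\ep+Y)].
\]
For each $\delta>0$ and all small $\ep$, $(f^0_j)$ is the OC function of a procedure such that, uniformly in $p$ as $\ep\to0$,
\[
\ep^2\E[N]\le(\sigma^2(p)+\delta)\,\E[\tau]+o(1).
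\]
\end{lemma}

\begin{proof}
We first use a two-stage procedure in the manner of \cite{Stein}. Draw $(\tau,u)$. Take a pilot sample of size $\lceil1/\ep\rceil$, with mean $\tilde p$, and put $v=\sigma^2(\tilde p)+\delta$. Take $n=\lceil\tau v/\ep^2\rceil$ new observations, with mean $\hat p$. Put
\[
Z=g(\hat p)/\ep+u+\sqrt{\delta/(\tau v)}\,G,
\]
and decide $j$ with probability $\Psi_j(Z)$. The expected sample size satisfies the stated bound. Let $(a_j)$ be the OC function, and put $t=g(p)/\ep$.

By the delta method and Lindeberg's theorem, $Z-t$ converges in law to $Y$ as $\ep\to0$, along any sequence of values of $p$. Since $n\ge c\ep^{-2}$, Hoeffding's inequality bounds each exponential moment of $|Z-t|$, uniformly in $p$, $\ep$ and the pilot sample. The functions $y\mapsto\Psi_j(t+y)/\Psi_j(t)$ are locally equicontinuous and lie between $e^{-\lambda|y|}$ and $e^{\lambda|y|}$. Therefore $f^0_j(p)$ is comparable to $\Psi_j(t)$, and $|a_j-f_j^0|=o(1)f_j^0$ uniformly in $j$ and $p$.

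For $|\gamma|\le5$, the chain rule gives $|\partial^\gamma f^0_j|\le C\ep^{-|\gamma|}f_j^0$. The same upper bound holds for $|\partial^\gamma a_j|$. Indeed, given the pilot sample, $(\tau,u)$ and $G$, the probability of $j$ is a Bernstein polynomial of degree $n$ in each variable. Its derivative of order $\gamma$ is bounded by $n^{|\gamma|}$ times an expected absolute difference of order $\gamma$ with step $1/n$, hence by $C\ep^{-|\gamma|}e^{C|G|}\Psi_j(t)$. A derivative of order $k$ of the law of the pilot sample has total variation at most $(2\lceil1/\ep\rceil)^k$. Leibniz's rule now gives the bound.

On a cube of side $\ep$, $f_j^0$ varies by a bounded factor. The standard interpolation inequality between derivatives of orders $0$ and $5$, applied on such cubes, yields
\[
|\partial^\gamma(a_j-f_j^0)|=o(\ep^{-|\gamma|})f_j^0\qquad(|\gamma|\le4).
\]
Apply Lemma \ref{L3} with $\Lambda=C/\ep$ and $\eta=o(1)$.
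\end{proof}

The last lemma identifies the constant $\kappa$. Put $\psi(a)=ae^{(1-a^2)/2}=a\phi(a)/\phi(1)$. For $a+b\ge0$, put
\[
\mathcal C(a,b)=\Phi(a)+\Phi(b)-1,\qquad\mathcal G(a,b)=\tfrac14(a+b)^2\,[1+\psi(a)+\psi(b)].
\]
The bracket is nonnegative, because $\psi\ge-1$ and at most one of $a,b$ is negative.

\begin{lemma}\label{L5}
If $0<\alpha\le0.2$, there is $\mu>0$ such that
\[
\mathcal G(a,b)\ge z^2\kappa+\mu\,[\mathcal C(a,b)-(1-\alpha)]\qquad\text{whenever }a+b\ge0.
\]
\end{lemma}

\begin{proof}
Define $\mathcal H$ on $[0,1)$ by $\mathcal H(2\Phi(y)-1)=\mathcal G(y,y)$, so that $\mathcal H(1-\alpha)=z^2\kappa$. We have
\[
\phi(1)\,\mathcal H'(2\Phi(y)-1)=ye^{(y^2-1)/2}+3y^2-y^4.
\]
The derivative of the right side is $(1+y^2)e^{(y^2-1)/2}-y(4y^2-6)$. This is positive if $y^2\le3/2$. Otherwise write $y^2=3+2t$, and use $e^t\ge1+t$ and $y\le(3+t)/\sqrt3$. The derivative is then at least
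\[
e(4+2t)(1+t)-(3+t)(6+8t)/\sqrt3\ \ge\ 0.48-1.02|t|+0.81t^2>0.
\]
Thus $\mathcal H$ is increasing and convex. Take $\mu=\mathcal H'(1-\alpha)$.

Direct evaluation gives $\mathcal H(0.8)<4.7$ and $\mathcal H'(0.8)>16.5$. So the tangent at $0.8$ is negative on $[0,\frac12]$. By convexity, so is the tangent at $1-\alpha\ge0.8$. As $\mathcal G\ge0$, this settles the case $\mathcal C(a,b)\le\frac12$.

If $\mathcal C(a,b)>\frac12$, then $a,b>0$, and it suffices to show that $\mathcal G(a,b)\ge\mathcal H(\mathcal C(a,b))$. Let $a<b$, and put
\[
A=(a^2-1)/2,\qquad B=(b^2-1)/2,\qquad x=B-A,\qquad L=(e^B-e^A)/x.
\]
Move away from the diagonal along a level curve of $\mathcal C$, with velocity $(-e^A,e^B)$. The derivative of $\ln\mathcal G$ is
\[
\frac{2xL}{a+b}-\frac{2x}{1+ae^{-A}+be^{-B}}.
\]
We have $Le^{-A}+Le^{-B}\ge2$ and $Le^{-B}\ge1/(1+x)$. Also $b-a\le\sqrt{2x}$ and $L\ge e^{(x-1)/2}\ge\sqrt e\,x/2$. Hence
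\[
L(1+ae^{-A}+be^{-B})-(a+b)\ \ge\ L-\frac{(b-a)x}{1+x}\ \ge\ \frac{\sqrt e\,x}2-\frac x{\sqrt2}>0.
\]
So $\mathcal G$ increases along the level curve and is smallest on the diagonal.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{P1}

\paragraph{Construction.}
Put $t_1=0$, $n_\ell=t_\ell+\ell^4$ and $t_{\ell+1}=n_\ell+\ell^4$. We choose the regions inductively so that
\begin{equation}\label{inv}
\Pr\{\n\le t_\ell,\ \dd=j,\ S_{t_\ell}=x\}\le\Pr\{N\le t_\ell,\ D=j,\ S_{t_\ell}=x\}
\end{equation}
for all $j$, $x$ and $\vt$. For $\ell=1$ the left side is zero.

Suppose that the stages before $\ell$ have been defined and that (\ref{inv}) holds. Let $q$, $R$ and $C_0$ be as in Lemma \ref{L1}, and put
\begin{align*}
w(x)&=\Pr\{\n>t_\ell,\ S_{n_\ell}=x\},\\
c_j(x)&=\Pr\{N\le t_\ell,\ D=j,\ S_{n_\ell}=x\}-\Pr\{\n\le t_\ell,\ \dd=j,\ S_{n_\ell}=x\}.
\end{align*}
Each of these is the convolution of $q$ with a nonnegative function. Moreover,
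\begin{equation}\label{sumc}
\sum_jc_j(x)=w(x)-\Pr\{N>t_\ell,\ S_{n_\ell}=x\}\le w(x).
\end{equation}
Both $w(x)$ and $c_j(x)$ depend on $\vt$ only through the factor $e^{\vt\cdot x}M(\vt)^{-n_\ell}$. So their ratio does not depend on $\vt$.

Partition $\Z^d$ into cubes of $(3R)^d$ points. The {\it core} of a cube is its central subcube of $R^d$ points. Call a nonnegative function {\it flat} on a cube if its maximum there is at most twice its minimum. Call a cube $B$ {\it usable} if there is some $\vt_B\in\Theta$ under which (\ref{spread}) holds and $w$ is positive and flat on $B$. From the core of each usable cube, assign
\[
k_{B,j}=\Big\lfloor\frac{R^d}{2C_0}\min_{x\in B}\frac{c_j(x)}{w(x)}\Big\rfloor
\]
points to $\mathscr D_{\ell,j}$. By (\ref{sumc}), $\sum_jk_{B,j}\le R^d$, so the sets can be taken disjoint. No other points are assigned. The construction does not involve the true parameter.

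We now verify (\ref{inv}) for $\ell+1$. Fix a usable cube $B$ and work under $\vt_B$. For $x$ in the core and any $y\in\Z^d$, (\ref{spread}) gives $q(y-x)\le C_0R^{-d}\sum_{x'\in B}q(y-x')$. Hence
\begin{align*}
\sum_{x\in B\cap\mathscr D_{\ell,j}}w(x)q(y-x)&\le k_{B,j}\cdot2\min_Bw\cdot C_0R^{-d}\sum_{x\in B}q(y-x)\\
&\le\sum_{x\in B}c_j(x)q(y-x).
\end{align*}
The first and last expressions depend on the parameter only through the common factor $e^{\vt\cdot y}M(\vt)^{-t_{\ell+1}}$. The inequality between them therefore holds for {\it every} $\vt\in\Theta$. Summing over the usable cubes gives
\[
\Pr\{\n=n_\ell,\ \dd=j,\ S_{t_{\ell+1}}=y\}\le(c_j*q)(y).
\]
By the definition of $c_j$, this says that
\[
\Pr\{\n\le t_{\ell+1},\ \dd=j,\ S_{t_{\ell+1}}=y\}\le\Pr\{N\le t_\ell,\ D=j,\ S_{t_{\ell+1}}=y\},
\]
which implies (\ref{inv}) for $\ell+1$.

\paragraph{Equality of the OC functions.}
Let $\vt\in\K$ and $\ell\ge\ell_0$. Put
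\[
W_\ell=\sum_xw(x)=\Pr\{\n>t_\ell\},\qquad P_{\ell,j}=\sum_xc_j(x)\le f_j(\vt).
\]
If a nonnegative function $F$ is not flat on $B$, then $\sum_BF\le2|B|(\max_BF-\min_BF)$. The last difference is at most the sum of $|F(x)-F(x')|$ over adjacent pairs in $B$. We have $\ell\le|B|\le C\ell$. So, by (\ref{grad}), for $F=w$ and for $F=c_j$ the cubes on which $F$ is not flat carry $F$-mass at most $CW_\ell/\ell$. Since $c_j\le w$, the cubes on which either function fails to be flat carry $c_j$-mass at most $CW_\ell/\ell$.

Every other cube on which $w$ is not identically zero is usable, with $\vt$ itself as witness. In such a cube, the probability of stopping with decision $j$ is at least
\[
k_{B,j}\min_Bw\ \ge\ \frac{R^d}{4C_0}\min_Bc_j-\min_Bw\ \ge\ \frac1{8\cdot3^dC_0}\sum_Bc_j-\frac1{|B|}\sum_Bw.
\]
Therefore $P_{\ell,j}\le C\Pr\{\n=n_\ell,\ \dd=j\}+CW_\ell/\ell$. Combine this with $P_{\ell,j}\le f_j(\vt)$ and sum over $j$. By (\ref{sumc}),
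\begin{equation}\label{rec}
W_\ell-\Pr\{N>t_\ell\}=\sum_jP_{\ell,j}\le C(W_\ell-W_{\ell+1})+\sum_j\min\{f_j(\vt),\,CW_\ell/\ell\}.
\end{equation}
As $\ell\to\infty$, the first term on the right tends to $0$ because $W_\ell$ is monotone. The second tends to $0$ by dominated convergence. Thus $P_{\ell,j}\to0$ for every $j$. Since $\K$ is arbitrary, (I) follows.

\paragraph{Expected sample size.}
Let $\mathbf l$ be the stage at which the plan stops, so that $W_\ell=\Pr\{\mathbf l\ge\ell\}$. Put $T_L=\sum_{\ell\le L}2\ell^4W_\ell$. Then $\E[\n]\le\lim_LT_L$ and $\E[\min(\mathbf l,L)^5]\le\frac52T_L$. By Jensen's inequality,
\[
\sum_{\ell\le L}\ell^4(W_\ell-W_{\ell+1})+\sum_{\ell\le L}\ell^3W_\ell\le CT_L^{4/5},\qquad\sum_{\ell\le L}\ell^{7/2}W_\ell\le CT_L^{9/10}.
\]
The sum $\sum_\ell2\ell^4\one\{N>t_\ell\}$ equals the first $t_\ell$ that is at least $N$, so it is at most $N+CN^{4/5}$.

Multiply (\ref{rec}) by $2\ell^4$ and sum over $\ell_0\le\ell\le L$. The earlier stages contribute a constant. With $m$ decisions we obtain
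\[
T_L\le\E[N]+C(1+\E[N])^{4/5}+CmT_L^{4/5}.
\]
Since $T_L$ is finite, this first gives $T_L\le C(1+\E[N])$. Substituting that bound on the right and letting $L\to\infty$ proves (II).

In case (III),
\[
\sum_j\min\{f_j(\vt),CW_\ell/\ell\}\le H(CW_\ell/\ell)^{12/13}\le CH(\ell^{-1/2}W_\ell+\ell^{-6}).
\]
The same argument applies with $C(1+H)(1+T_L^{9/10})$ in place of $CmT_L^{4/5}$. \hfill$\Box$

\section{Proof of Theorem \ref{T2}}\label{P2}

It suffices to treat small $\ep$. Fix $\delta>0$. Let $\xi$ be a standard logistic variable, independent of everything else. Each derivative of its density is bounded by a constant times the density.

\paragraph{The error density.}
Let $(\tau,u)$ equal $(\tau_0,0)$ with probability $1-\omega$, and each of $(T,\pm(1+T^{-1/2}))$ with probability $\omega/2$. Let $Y$ be as in Lemma \ref{L4}, and let $F$ be the density of $Y+s\xi$, where $s>0$. This density is smooth, positive and even, with exponential tails. We claim that the constants can be chosen so that
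\begin{equation}\label{design}
\int_{-1}^1F=1-\alpha,\qquad F'(1)=0,\qquad\E[\tau]\le z^2\kappa+\delta.
\end{equation}

Let $\tau_0$ range over a small closed interval centered at $z^2$. Let $T\to\infty$, with $s=s(T)\to0$ sufficiently fast. Uniformly in $\tau_0$,
\[
F'(1)=-(1-\omega)\big[\tau_0^{3/2}\phi(\sqrt{\tau_0})+o(1)\big]+\tfrac12\omega T\,[\phi(1)+o(1)],
\]
where the brackets do not depend on $\omega$. So $F'(1)=0$ determines $\omega\in(0,1)$ as a continuous function of $\tau_0$, and $\omega T\to2\tau_0\psi(\sqrt{\tau_0})$. Then $\int_{-1}^1F\to2\Phi(\sqrt{\tau_0})-1$ uniformly. The intermediate value theorem gives a value $\tau_0=z^2+o(1)$ at which the integral is $1-\alpha$. Finally, $\E[\tau]\to z^2(1+2\psi(z))=z^2\kappa$. This proves the claim, and we now fix $F$.

\paragraph{Rounding.}
Let $h=1/K$, with $K$ a large integer, and put $t=p/\ep$. To $j\in\Z$ we attach the interval
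\[
I_j=[\,\ep(jh-1),\ \ep(jh+1)\,).
\]
Apply Lemma \ref{L4} with $g(p)=p$ and $\Psi_j(y)=\Pr\{|y+s\xi-jh|\le h/2\}$. It gives a procedure with OC function
\[
f^0_j(p)=\int_{jh-h/2}^{jh+h/2}F(y-t)\,dy.
\]
If $t\in[ih,(i+1)h)$, then $p\in I_j$ exactly when $i-K<j\le i+K$. The coverage is then $1-\alpha+e(m_i-t)$, where
\[
m_i=(i+\tfrac12)h,\qquad e(y)=\int_{y-1}^{y+1}F-(1-\alpha).
\]
The function $e$ is even, and $e(0)=e''(0)=0$ by (\ref{design}). Hence $|e^{(k)}(y)|\le C|y|^{4-k}$ for $|y|\le1$ and $0\le k\le4$.

\paragraph{Correction.}
Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put
\[
\rho_i=e(m_i-t)\,\chi\Big(\frac{m_i-t}h\Big),\qquad f_j=f^0_j-\rho_{j-K}+\rho_{j-K-1}.
\]
Then $\sum_jf_j=1$. For $t\in[ih,(i+1)h)$ we have $\rho_i=e(m_i-t)$ and $\rho_{i-2K}=0$. Therefore
\[
\sum_{j:\ p\in I_j}f_j(p)=1-\alpha+e(m_i-t)-\rho_i+\rho_{i-2K}=1-\alpha.
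\]

The functions $f_j$ and $f_j^0$ differ only where $|jh-t-1|\le2h$, and there $f_j^0\ge ch$. Consequently
\[
|\partial_p^k(f_j-f_j^0)|\le Ch^{3-k}\ep^{-k}f_j^0,\qquad|\partial_p^kf_j^0|\le C\ep^{-k}f_j^0\qquad(0\le k\le4),
\]
with $C$ independent of $h$ and $\ep$. For small $h$, the $f_j$ are positive, and Lemma \ref{L3} applies with $a_j=f_j^0$, $\Lambda=1/(h\ep)$ and $\eta=Ch^3$. It yields a procedure with OC function $(f_j)$ and
\[
\ep^2\E[N]\le(p(1-p)+\delta)(z^2\kappa+\delta)+Ch+o(1).
\]
Fix $h$ so small that $Ch\le\delta$.

\paragraph{Removal of randomization.}
Since $F$ has exponential tails, $\sum_jf_j(p)^{1/13}$ is bounded uniformly in $p$ and $\ep$. Theorem \ref{T1} gives a closed plan with the same OC function, and this plan satisfies (\ref{exact}). On compact sets its expected sample size is larger by at most $O(\ep^{-9/5})$. Letting $\delta\to0$ sufficiently slowly as $\ep\to0$ completes the proof. \hfill$\Box$

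\medskip
We add the verification promised in Section 3. Take $u=0$ and $\tau$ constant, and let $\Psi_j(y)$ be the density of $y+s\xi$ at $j\in\mathbb R$. Lemma \ref{L4} gives an estimator distributed exactly as $p+\ep(\tau^{-1/2}G+s\xi)$. The interval of radius $\ep$ around it has coverage $1-\alpha$ for a value of $\tau$ that tends to $z^2$ as $s\to0$. With a slightly larger $\tau$, the estimator can be rounded to a fine grid $h\ep\Z$ while the coverage stays above $1-\alpha$. Theorem \ref{T1} then applies.

\section{Proof of Theorem \ref{T3}}\label{P3}

Suppose that $\ep^2\E[N\mid p]\le Bp(1-p)$ on $\K$ along a sequence $\ep\to0$. We must show that $B\ge z^2\kappa$.

\paragraph{The identity (\ref{ident}).}
Let $x=(n,k,I_x)$ range over the countably many outcomes of $(N,S_N,I)$. The probability $f_x(p)$ of $x$ is a constant multiple of $p^k(1-p)^{n-k}$. With $v=p(1-p)$,
\begin{equation}\label{der}
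f_x'=\frac{k-np}v\,f_x,\qquad f_x''=\frac{(k-np)^2-nv}{v^2}\,f_x-\frac{1-2p}v\,f_x'.
\end{equation}
Wald's identity $\E[(S_N-Np)^2]=v\E[N]$ shows that $\sum_x\int_\K(f_x+|f_x'|+|f_x''|)<\infty$.

Suppose that $C^1$ functions $u_x$ satisfy $\sum_x\int_\K(|u_x|+|u_x'|)<\infty$ and that $\sum_xu_x\one_{I_x}$ is constant almost everywhere on $\K$. In the interior of $\K$, the distributional derivative of $u_x\one_{I_x}$ is $u_x'\one_{I_x}\,dp$ plus at most two point masses. Each mass has size at most $\sup_\K|u_x|\le C\int_\K(|u_x|+|u_x'|)$. The sum of these derivatives thus converges in total variation, and its value is the zero measure. A countable sum of point masses is singular, so $\sum_xu_x'\one_{I_x}=0$ almost everywhere.

Apply this first to $u_x=f_x$, using the constant coverage, and then to $u_x=f_x'$. Together with (\ref{der}), the two conclusions give (\ref{ident}).

\paragraph{Averaging over $p$.}
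From now on $p$ is uniformly distributed on $\K$, and $\E$ and $\Pr$ refer to the joint law. Put
\[
V=\frac{\ep^2N}v-\frac{\ep^2\{(S_N-Np)^2-Nv\}}{v^2\phi(1)}\,\one\{p\in I\},\qquad
U=V-z^2\kappa-\mu\big[\one\{p\in I\}-(1-\alpha)\big],
\]
with $\mu$ from Lemma \ref{L5}. By (\ref{ident}) and the exact coverage,
\begin{equation}\label{EU}
\E[U]\le B-z^2\kappa.
\end{equation}
Wald's identity also gives $\E[\,|U|\mid p]\le C$, with $C$ independent of $\ep$. Fix a small $r>0$. Let $\K_r$ be $\K$ with a segment of length $r$ removed from each end, and put $\hat p=S_N/N$. We divide the outcomes into three classes.

{\it Case (i): $N<\ep^{-1/2}$.} Here $|V|\le C\ep$. Since $|f_x'/f_x|\le CN$ on $\K$, the posterior density of $p$ is at most $C(1+N)$. So $\Pr\{p\in I\mid x\}=o(1)$. Lemma \ref{L5} at $a=b=0$ gives $z^2\kappa\le\mu(1-\alpha)$. Hence $\E[U\mid x]\ge-o(1)$, uniformly in $x$.

{\it Case (ii): $N\ge\ep^{-1/2}$ and $\hat p\in\K_r$.} Put
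\[
\hat v=\hat p(1-\hat p),\qquad\hat\tau=\ep^2N/\hat v,\qquad y=(p-\hat p)\sqrt{N/\hat v}.
\]
The posterior density on $\K$ is proportional to $e^{-N\kl(\hat p,p)}\le e^{-2N(p-\hat p)^2}$. By Taylor's formula and dominated convergence, the posterior density of $y$ tends to $\phi$ in $L^1((1+y^2)\,dy)$, uniformly over this class. The same holds after multiplication by $\hat v/v$ or $(\hat v/v)^2$.

In the variable $y$, let the reported interval have endpoints $-b$ and $a$, with $a=b=0$ if it is empty. Then $0\le a+b\le2\sqrt{\hat\tau}$. Since $\int_{-b}^a(y^2-1)\phi(y)\,dy=-a\phi(a)-b\phi(b)$, we get
\[
\E[V\mid x]=\hat\tau\,[1+\psi(a)+\psi(b)+o(1)]\ge\mathcal G(a,b)-o(1)\hat\tau
\]
and $\Pr\{p\in I\mid x\}=\mathcal C(a,b)+o(1)$. By Lemma \ref{L5}, $\E[U\mid x]\ge-o(1)(1+\hat\tau)$. Since $\hat\tau\le C\ep^2N$, this class contributes at least $-o(1)$ to $\E[U]$.

{\it Case (iii): $N\ge\ep^{-1/2}$ and $\hat p\notin\K_r$.} Then $p\notin\K_{2r}$ or $|\hat p-p|\ge r$. The first event contributes at most $Cr$ to $\E|U|$, with $C$ independent of $r$. By Hoeffding's inequality, the second contributes at most
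\[
C\sum_{n\ge\ep^{-1/2}}n^2e^{-2nr^2}=o(1).
\]

Adding the three cases gives $\E[U]\ge-Cr-o(1)$. Let $\ep\to0$ and then $r\to0$. By (\ref{EU}), $B\ge z^2\kappa$. \hfill$\Box$

\section{Proof of Theorem \ref{T4}}\label{P4}

Fix $\delta>0$. Apply Lemma \ref{L4} with $\tau=1$ and $u=0$, and let $\Psi_j(y)$ be the density at $j\in\mathbb R$ of $y+s\xi$, where $\xi$ is logistic. Take $s$ small, and then fix a small $\ep$. We obtain a procedure whose rescaled output $Z$ is distributed exactly as $g(p)+\ep(G+s\xi)$. The variance $v$ of $Z$ does not depend on $p$, and the sample size $N_1$ satisfies $v\E[N_1\mid p]\le\sigma^2(p)+\delta$ for all $p$.

Repeat this procedure on fresh observations to obtain $Z_1,Z_2,\ldots$. Choose positive $\alpha'<\alpha$ and $\beta'<\beta$. Stop when the random walk
\[
\frac\Delta v\sum_{i\le k}\Big(Z_i-\frac{\theta_0+\theta_1}2\Big)
\]
leaves the interval $\big(\ln\frac{\beta'}{1-\alpha'},\,\ln\frac{1-\beta'}{\alpha'}\big)$, and accept $\mathscr H_0$ if it exits below. This test terminates almost surely. Its acceptance probability depends only on $g(p)$. It is non-increasing, because raising $g(p)$ shifts every increment upward.

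At $g(p)=\theta_0$ or $\theta_1$, the law of the walk depends only on $\Delta$. Let each step take time $\Delta^2/v$. As $\Delta\to0$, the walk converges to Brownian motion with drift $-\frac12$ or $\frac12$, respectively. The rescaled exit times have uniform exponential tails, since from any starting point the walk exits within unit time with probability bounded below. Hence the error probabilities tend to $\alpha'$ and $\beta'$. The expected rescaled exit times tend to the Brownian values $2\kl(\alpha',1-\beta')$ and $2\kl(\beta',1-\alpha')$. By Wald's identity, the expected number of pairs at $g(p)=\theta_0$ is at most
\[
(1+o(1))\,2(\sigma^2(p)+\delta)\,\kl(\alpha',1-\beta')/\Delta^2,
\]
and the corresponding bound holds at $\theta_1$.

For small $\Delta$, the error probabilities $\alpha_\Delta$ and $\beta_\Delta$ are below $\alpha$ and $\beta$. The affine map that sends $1-\alpha_\Delta$ to $1-\alpha$ and $\beta_\Delta$ to $\beta$ is then increasing and maps $[0,1]$ into itself. It can therefore be realized by reversing the two decisions with suitable probabilities. The resulting procedure has property (I).

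Theorem \ref{T1} turns it into a closed plan with property (I), at an additional cost of $O(\Delta^{-8/5})$ at the points considered in (II). Let $\delta\to0$, $\alpha'\to\alpha$ and $\beta'\to\beta$ sufficiently slowly as $\Delta\to0$. This gives the upper bound in (II).

For the lower bound, let $p\in\K$ with $g(p)=\theta_0$. Move from $p$ in the direction with coordinates $p_i(1-p_i)\partial_ig(p)$ until reaching a point $p'$ with $g(p')=\theta_1$. The Kullback--Leibler information of one pair is
\[
\sum_i\kl(p_i,p_i')=(1+o(1))\frac{\Delta^2}{2\sigma^2(p)}.
\]
Wald's inequality \cite{Wald} states that every almost surely terminating test with error probabilities at most $\alpha$ at $p$ and at most $\beta$ at $p'$ satisfies $\E[N\mid p]\sum_i\kl(p_i,p_i')\ge\kl(\alpha,1-\beta)$. The case $g(p)=\theta_1$ is symmetric. \hfill$\Box$

\end{document}
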